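# Information Masking and Amplification: The Pointwise Tradeoff and a Strong Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately describe the components of a finite-alphabet i.i.d. source $(X^n,Y^n)$. Courtade determined how much information the descriptions can reveal about $X^n$ and about $Y^n$ on average. We ask whether a code can gamble, leaving his region on some realizations and compensating on others. It cannot. For every source distribution and every pair of encoding functions, the realized amounts of information lie within any fixed distance of the region, except with exponentially small probability. This remains true if the encoders receive $o(n)$ bits of advice from a party who sees both sources.

As a consequence, we obtain an exponential strong converse for two-encoder source coding under logarithmic loss. The main step is a single-letterization that recovers the long Markov chain after a change of measure. The optimal exponent is not determined.

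## I. Introduction

Let $F=f_x(X^n)$ and $G=f_y(Y^n)$ be descriptions, of rates $R_x$ and $R_y$, of two correlated memoryless sources with finite alphabets. The possible values of
$$\Big(\tfrac1n I(X^n;F,G),\ \tfrac1n I(Y^n;F,G)\Big)$$
form, after closure, a convex set $\overline{\mathcal R^\star}(R_x,R_y)$. Courtade [1] gave a single-letter formula for it by combining his amplification-masking tradeoff with the theorem of Courtade and Weissman on logarithmic loss [2]. Both coordinates are expectations. We study the random variables being averaged, which we call the *realized* information about $X^n$ and about $Y^n$.

The distinction matters in the example of [1], where an advertiser buys descriptions of two databases held by different companies. The sale takes place once. The advertiser might be content with a scheme that usually fails but, one time in a hundred, narrows down both databases further than the rates should allow. A bound on averages does not exclude such a scheme. We show that the chance of such a windfall is exponentially small in $n$.

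This is a strong converse statement, and many such statements are known in source coding. The one-helper problem was treated by Ahlswede, Gács and Körner [3], and the Wyner–Ziv problem by Oohama [4]. Tyagi and Watanabe [6], building on Gu and Effros [5], developed a change-of-measure method that also covers interactive problems; see also [7]. Exact strong converse exponents are now known for the one-helper [8], Wyner–Ziv [9] and information bottleneck [10] problems. None of these results has to recover the *long* Markov chain $U\leftrightarrow X\leftrightarrow Y\leftrightarrow V$, which arises when two encoders quantize at the same time. To our knowledge, no strong converse was known for the two-encoder region of [2] with a general source.

Our proof begins with the change of measure of [5], [6], and uses a block version of the conditioning in [2, Appendix E]. Removing dependence by conditioning on a few coordinates goes back to the wringing technique of Dueck [11] and Ahlswede [12]. We use it in the form known as pinning [13], [14]. Restoring the independence of two parties after conditioning on a rare event is also the theme of Raz's parallel repetition theorem [15]. The new step is to work on two successively chosen scales. On the first, each description is replaced by a string over a bounded alphabet. On the second, the letters of these strings become nearly independent.

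Section II states the results, Section III proves them, and Section IV lists what remains open. Two lemmas that select the scales are proved in the Appendix.

## II. Problem Statement and Results

Fix an arbitrary distribution $p(x,y)$ on finite alphabets. Zero entries and common parts are allowed. All random variables take finitely many values, logarithms are to base 2, and distances are in the maximum norm. Constants may depend on $p$.

We first recall the result of [1]. Let $\mathcal R_{AA}$ be the set of $(R_x,R_y,\Delta_X,\Delta_Y)$ satisfying
$$
\begin{gathered}
R_x\ge I(U;X|V,Q),\quad R_y\ge I(V;Y|U,Q),\quad R_x+R_y\ge I(U,V;X,Y|Q),\\
\Delta_X\le I(X;U,V|Q),\quad \Delta_Y\le I(Y;U,V|Q)
\end{gathered}\tag{1}
$$
for some $p(q)p(x,y)p(u|x,q)p(v|y,q)$. Let $\mathcal R_{AM}$ be the set of tuples with nonnegative rates satisfying
$$
\begin{gathered}
R_x\ge \Delta_X-I(X;U),\quad R_y\ge I(Y;U),\quad \Delta_X\le H(X),\\
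\Delta_Y\ge\max\{I(Y;U),\ I(Y;U,X)+\Delta_X-H(X)\}
\end{gathered}\tag{2}
$$
for some $p(x,y)p(u|y)$. Define $\mathcal R_{MA}$ by exchanging the roles of the two sources. These three sets are closed and convex, and they are preserved when a rate is increased. Put
$$\mathcal R=\mathcal R_{AM}\cap\mathcal R_{MA}\cap\mathcal R_{AA}.$$
By [1, Theorem 2], the compact set $\overline{\mathcal R^\star}(R_x,R_y)$ is the section of $\mathcal R$ at $(R_x,R_y)$.

### A. The Pointwise Tradeoff

Let $(X^n,Y^n)$ be i.i.d. with distribution $p$.

**Definition 1.** A *code with advice rate $\delta$* consists of functions
$$J=\phi(X^n,Y^n),\qquad F=f_x(X^n,J),\qquad G=f_y(Y^n,J),$$
where $J$ takes at most $2^{n\delta}$ values. It has *rates $(R_x,R_y)$* if $F$ and $G$ take at most $2^{nR_x}$ and $2^{nR_y}$ values, respectively.

The codes of [1] are those with constant $J$, and they have advice rate $\delta$ for every $\delta\geq0$. The party computing $J$ plays the role of the cooperation facilitator of [16].

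**Definition 2.** The *realized vector* of a code is $\Xi=(\ell_x,\ell_y,\imath_X,\imath_Y)$, where
$$
\begin{aligned}
\ell_x&=\frac1n\log\frac1{P(F)}, & \imath_X&=\frac1n\log\frac{P(X^n|F,G)}{P(X^n)},\\
\ell_y&=\frac1n\log\frac1{P(G)}, & \imath_Y&=\frac1n\log\frac{P(Y^n|F,G)}{P(Y^n)}.
\end{aligned}
$$

Thus $\ell_x,\ell_y$ are the ideal description lengths per letter, and the mean of $(\imath_X,\imath_Y)$ is the pair studied in [1].

**Theorem 1.** *For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that every code of length $n\ge n_0$ with advice rate $\delta$ satisfies*
$$\Pr\big[\operatorname{dist}(\Xi,\mathcal R)>\epsilon\big]\le 2^{-n\delta}.$$

The vector $\Xi$ need not concentrate, since an encoder may switch between very different schemes according to its data. The theorem says that the tradeoff holds whichever way the switch falls.

At fixed rates this is the only restriction on the limiting law of the realized information, once a public seed is allowed. A *public seed* is a random variable, independent of the sources, that selects the code. The vector $\Xi$ is then computed for the selected code.

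**Corollary 1.** *Fix $R_x,R_y\geq 0$.*

*(a) For every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, every code with rates $(R_x,R_y)$ and advice rate $\delta$ satisfies*
$$\Pr\Big[\operatorname{dist}\big((\imath_X,\imath_Y),\overline{\mathcal R^\star}(R_x,R_y)\big)>\epsilon\Big]\le2^{-n\delta}.$$

*(b) Consider sequences of codes with rates $(R_x,R_y)$, a public seed, no advice, and lengths tending to infinity. The weak limits of the laws of $(\imath_X,\imath_Y)$ are exactly the probability measures on $\overline{\mathcal R^\star}(R_x,R_y)$.*

### B. A Stable Entropy Characterization

Theorem 1 follows from a statement about averages in which the source need not be memoryless and the encoders need not be exactly separate.

**Theorem 2.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $n\geq1$, and let $(X^n,Y^n,F,G)$ have any joint distribution satisfying*
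$$D(P_{X^nY^n}\|p^n)+I(F;Y^n|X^n)+I(G;X^n,F|Y^n)\le n\delta.\tag{3}$$
*Then the vector*
$$\tfrac1n\big(I(F;X^n),\ I(G;Y^n),\ I(X^n;F,G),\ I(Y^n;F,G)\big)\tag{4}$$
*is within $\epsilon$ of $\mathcal R$.*

The usual route to such a result is to bound the sum of the single-letter Markov violations by a multiple of the left side of (3). That route fails here. The standard auxiliary variables for this problem are $U=F$, $V=G$ and $Q_i=(X^{i-1},Y_{i+1}^n)$. Let $X,Y$ be independent fair bits, let $F,G$ be the parities of $X^n,Y^n$, and condition on the event $F=G$. The left side of (3) is one bit. Yet
$$I(F;G|X_i,Y_i,Q_i)=1\qquad\text{for every }1<i<n.$$
A single bit of conditioning has broken the long chain at almost every position.

### C. List Decoding and Logarithmic Loss

A *soft decoder* maps $(F,G)$ to distributions $q_x(\cdot|F,G)$ on $\mathcal X^n$ and $q_y(\cdot|F,G)$ on $\mathcal Y^n$. It *succeeds at levels $(D_x,D_y)$* if
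$$\frac1n\log\frac1{q_x(X^n|F,G)}\le D_x\quad\text{and}\quad\frac1n\log\frac1{q_y(Y^n|F,G)}\le D_y.$$
Product distributions give the symbolwise logarithmic loss of [2]. Uniform distributions on lists give list decoding with list sizes $2^{nD_x}$ and $2^{nD_y}$. By [2], the rate-distortion region for *expected* logarithmic loss is given by
$$\big(R_x,\ R_y,\ H(X)-D_x,\ H(Y)-D_y\big)\in\mathcal R_{AA}.\tag{5}$$

**Corollary 2.** *If (5) fails, there is $\delta>0$ such that the following holds for all large $n$. For every code with rates $(R_x,R_y)$ and advice rate $\delta$, every soft decoder succeeds at levels $(D_x,D_y)$ with probability at most $2^{-n\delta}$.*

Thus neither a large error probability nor a vanishing rate of cooperation enlarges the Courtade–Weissman region. Kosut and Kliewer [17] study the relation between these two properties for channel networks.

## III. Proofs of Main Results

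We first deduce Theorem 1 and its corollaries from Theorem 2.

*Proof of Theorem 1.* Let $\delta_2$ be the constant of Theorem 2 for $\epsilon/3$, and put $\delta=\frac14\min\{\delta_2,\epsilon/3\}$. Every probability in Definition 2 is at least $p_{\min}^n$, where $p_{\min}$ is the least positive entry of $p$. Hence $\Xi$ lies in a fixed cube. Divide this cube into $m$ boxes of side at most $\epsilon/3$, and take $n$ so large that $m\le2^{n\delta}$.

Suppose the claimed bound fails. Then for some box $\mathcal B$ the event
$$E=\{\Xi\in\mathcal B,\ \operatorname{dist}(\Xi,\mathcal R)>\epsilon\}$$
has probability at least $2^{-2n\delta}$. Let $\tilde P=P(\cdot|E)$, so that $D(\tilde P\|P)\le2n\delta$. Tildes will mark quantities computed under $\tilde P$. Both $\tilde H(F|X^n)$ and $\tilde H(G|Y^n)$ are at most $\tilde H(J)\le n\delta$. So the left side of (3) under $\tilde P$ is at most $4n\delta$, and the vector (4) under $\tilde P$ is within $\epsilon/3$ of $\mathcal R$.

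For any function $Z$ of $(X^n,Y^n)$,
$$\tilde{\mathbb E}\log\frac1{P(Z)}-\tilde H(Z)=D(\tilde P_Z\|P_Z)\in[0,2n\delta].$$
Apply this to $F$, $G$, $(F,G)$, $X^n$, $Y^n$, $(X^n,F,G)$ and $(Y^n,F,G)$. It follows that $\tilde{\mathbb E}\,\Xi$ is within $4\delta\le\epsilon/3$ of the vector (4). Since $\tilde{\mathbb E}\,\Xi\in\mathcal B$, every point of $\mathcal B$ is within $\epsilon$ of $\mathcal R$. Then $E$ is empty, a contradiction. ∎

*Proof of Corollary 1.* (a) Let $\gamma>0$. By counting, each of the events $\ell_x>R_x+\gamma$ and $\ell_y>R_y+\gamma$ has probability at most $2^{-n\gamma}$. By Theorem 1, $(\imath_X,\imath_Y)$ is therefore within $\gamma$ of $\overline{\mathcal R^\star}(R_x+2\gamma,R_y+2\gamma)$, except with exponentially small probability. Since $\mathcal R$ is closed, these compact sets decrease to $\overline{\mathcal R^\star}(R_x,R_y)$ as $\gamma\downarrow0$. A small enough $\gamma$ gives the claim.

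(b) Applying (a) for each value of the seed shows that every weak limit is a probability measure on $\overline{\mathcal R^\star}(R_x,R_y)$. Conversely, every point of that set is a limit of means of $(\imath_X,\imath_Y)$ for codes with the given rates. If one such code is repeated on many independent blocks, the realized pair converges in probability to its mean. Choosing among finitely many repeated codes with the seed approximates any finitely supported measure on the set. These measures are weakly dense, so a diagonal argument finishes the proof. ∎

*Proof of Corollary 2.* Since $\mathcal R_{AA}$ is closed, there is $\gamma>0$ with
$$\big(R_x+2\gamma,\ R_y+2\gamma,\ H(X)-D_x-3\gamma,\ H(Y)-D_y-3\gamma\big)\notin\mathcal R_{AA}.\tag{6}$$
Each of the inequalities
$$\ell_x\le R_x+\gamma,\qquad q_x(X^n|F,G)\le2^{n\gamma}P(X^n|F,G),\qquad P(X^n)\le2^{-n(H(X)-\gamma)}$$
fails with exponentially small probability. This follows from counting, Markov's inequality and Hoeffding's inequality, respectively. The same holds for their counterparts for $Y$.

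If all six inequalities hold and the decoder succeeds, then $\imath_X\ge H(X)-D_x-2\gamma$ and $\imath_Y\ge H(Y)-D_y-2\gamma$. By (6) and the form of (1), this forces $\operatorname{dist}(\Xi,\mathcal R)>\gamma$. Now apply Theorem 1. ∎

The proof of Theorem 2 requires some terminology. A *system* of length $n$ is a tuple $\mathsf M=(Q,F,G,X^n,Y^n)$ with any joint law. It is *exact* if its law has the form
$$P(q)\,p^n(x^n,y^n)\,P(f|x^n,q)\,P(g|y^n,q).\tag{7}$$
Its *defect* is
$$d(\mathsf M)=D(P_{X^nY^n|Q}\|p^n|P_Q)+I(F;Y^n|X^n,Q)+I(G;X^n,F|Y^n,Q).$$
This equals the divergence of its law from the exact law (7) built from its own conditional distributions. Its *profile* is the vector
$$
\begin{aligned}
e(\mathsf M)=\tfrac1n\big(&H(X^n|F,Q),\ H(X^n|F,G,Q),\ -H(X^n|Y^n,F,Q),\\
&H(Y^n|G,Q),\ H(Y^n|F,G,Q),\ -H(Y^n|X^n,G,Q)\big).
\end{aligned}
$$
Profiles are compared coordinatewise. We use four elementary properties.

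**(P1)** *A conditional mutual information between functions of the system that vanishes under every exact law is at most $d(\mathsf M)$.* Indeed, $I(Z_1;Z_2|Z_3)$ is the least divergence of $P_{Z_1Z_2Z_3}$ from a law satisfying $Z_1\leftrightarrow Z_3\leftrightarrow Z_2$, and data processing applies.

**(P2)** Let $\bar p$ be the average of the laws of the letters $(X_j,Y_j)$. Then
$$D(P_{X^nY^n|Q}\|p^n|P_Q)=nD(\bar p\|p)+\big[nH(\bar p)-H(X^n,Y^n|Q)\big],$$
and both terms are nonnegative. The same identity holds for each source alone. So *if $d=o(n)$, then $\bar p\to p$, and the entropies per letter of $X^n$, $Y^n$ and $(X^n,Y^n)$ given $Q$ converge to their values under $p$.*

**(P3)** For an interval $S$ of positions, let $X_{<S}$ be the $X$-letters before $S$ and $Y_{>S}$ the $Y$-letters after it. Put
$$Q_S=(Q,X_{<S},Y_{>S}),\qquad \mathsf M_S=(Q_S,F,G,X_S,Y_S).$$
If $\mathsf M$ is exact, then $X_{>S}$, $Y_{<S}$ and $(X_S,Y_S)$ are independent given $Q_S$, and $\mathsf M_S$ is exact. By data processing, $d(\mathsf M_S)\le d(\mathsf M)$ for every system. Moreover, for every partition of the positions into intervals,
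$$\sum_S|S|\,e(\mathsf M_S)\le n\,e(\mathsf M).\tag{8}$$
To see this, expand the entropies of $X^n$ from left to right and those of $Y^n$ from right to left. Passing to $\mathsf M_S$ adds conditioning in the four positive coordinates and removes conditioning in the two negative ones.

**(P4)** Call a system *symmetric* if the joint entropy given $Q$ of any collection of letters, with or without $F$ and $G$, is invariant under permutations of the positions. Any system can be made symmetric by reordering its positions with an independent uniform permutation and appending that permutation to $Q$. This changes neither the defect nor the profile.

The core of the argument is the following lemma.

**Lemma 1.** *Consider a sequence of systems with lengths $n\to\infty$, defects $o(n)$, and profiles converging to $e$. Then some exact system of length one has profile at most $e$.*

*Proof of Theorem 2, given Lemma 1.* Suppose the theorem fails for some $\epsilon$. Then there are systems with constant $Q$ and $d/n\to0$ whose vectors (4) are at distance more than $\epsilon$ from $\mathcal R$. Replacing each system by many independent copies of itself, we may assume $n\to\infty$. Along a subsequence, (4) converges to some $(r_x,r_y,\Delta_X,\Delta_Y)\notin\mathcal R$, and the limits
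$$a=\lim\tfrac1nI(F;X^n|Y^n),\quad b=\lim\tfrac1nI(G;Y^n|X^n),\quad h=\lim\tfrac1nI(F,G;X^n,Y^n)$$
exist. The chain rule, (P1) and (P2) give
$$h=\Delta_X+b=\Delta_Y+a,\quad r_x\le h\le r_x+r_y,\quad \Delta_Y\ge r_y,\quad a\le H(X|Y),\quad \Delta_X\le H(X).\tag{9}$$

Let $(Q,U,V,X,Y)$ be the exact system supplied by Lemma 1. Denote its corresponding quantities, conditioned on $Q$, by primes. For example, $r_x'=I(U;X|Q)$ and $b'=I(V;Y|X,Q)$. By (P2), the comparison of profiles says that
$$r_x'\ge r_x,\quad r_y'\ge r_y,\quad\Delta_X'\ge\Delta_X,\quad\Delta_Y'\ge\Delta_Y,\quad a'\le a,\quad b'\le b.\tag{10}$$

*Membership in $\mathcal R_{AA}$.* We use a vertex argument like that in [2, Theorem 3]. Consider the affine map
$$(\rho_1,\rho_2)\mapsto(\rho_1,\ \rho_2,\ \rho_1+\rho_2-b',\ \rho_1+\rho_2-a')$$
on the pentagon $0\le\rho_1\le r_x'$, $0\le\rho_2\le r_y'$, $\rho_1+\rho_2\le h'$. The image of each vertex satisfies (1), with the following choices:

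- at $(r_x',h'-r_x')$ and $(h'-r_y',r_y')$, use $(U,V)$;
- at $(r_x',0)$, replace $V$ by a constant, and note that $I(U;Y|Q)=r_x'-a'$;
- at $(0,r_y')$, replace $U$ by a constant;
- at $(0,0)$, replace both.

By convexity, the whole pentagon maps into $\mathcal R_{AA}$.

Put $h_0=\min\{h,h'\}$. By (9) and (10), the point $(r_x,h_0-r_x)$ lies in the pentagon, and $h_0-r_x\le r_y$. Also,
$$h_0-b'\ge\min\{h-b,\ \Delta_X'\}=\Delta_X,$$
and likewise $h_0-a'\ge\Delta_Y$. Hence $(r_x,r_y,\Delta_X,\Delta_Y)\in\mathcal R_{AA}$.

*Membership in $\mathcal R_{AM}$.* Choose $\theta\in[0,1]$ with $\theta r_y'=r_y$. Using an independent coin, let $\tilde U$ equal $(Q,V)$ with probability $\theta$ and an erasure symbol otherwise. Then $\tilde U\leftrightarrow Y\leftrightarrow X$, and
$$I(Y;\tilde U)=r_y,\qquad I(Y;\tilde U|X)\le b,\qquad I(X;\tilde U)\ge r_y-b.$$
By (9),
$$\Delta_X-I(X;\tilde U)\le h-r_y\le r_x$$
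and
$$I(Y;\tilde U,X)+\Delta_X-H(X)\le b+\Delta_X-H(X|Y)\le h-a=\Delta_Y.$$
The other inequalities in (2) are immediate from (9).

Membership in $\mathcal R_{MA}$ follows by symmetry. So $(r_x,r_y,\Delta_X,\Delta_Y)\in\mathcal R$, a contradiction. ∎

*Proof of Lemma 1.* Write
$$C(W_T|Z)=\sum_{j\in T}H(W_j|Z)-H(W_T|Z)$$
for conditional total correlation. For a system $\mathsf M$, put
$$t(\mathsf M)=C(X^n|F,Q)+C(Y^n|G,Q).$$
The symmetrization in (P4) does not change $t$.

**Step 1: Making the posteriors nearly product distributions.** Let $L\to\infty$ so slowly that $L^L(1+d)=o(n)$. Use (P3) to discard fewer than $L^L$ initial positions, so that $L^L$ divides the length. By (8), this raises the profile by at most $o(1)$. Now symmetrize.

Lemma 2 of the Appendix gives a partition into at most $L^L$ equal intervals with $\sum_St(\mathsf M_S)=O(n/L)$. Draw an interval $S$ of this partition uniformly and independently, and pass to the system $((S,Q_S),F,G,X_S,Y_S)$. Its defect, its profile and its value of $t$ are the averages of those of the systems $\mathsf M_S$.

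We write $n$ again for the new length. By (P3) and the choice of $L$,
$$n\to\infty,\qquad d=o(n),\qquad t=o(n),\qquad e(\mathsf M)\le e+o(1).\tag{11}$$

**Step 2: Replacing the descriptions by letters.** Fix $\eta>0$. Divide the probability simplices on $\mathcal X$ and on $\mathcal Y$ into finitely many convex cells, on each of which entropy varies by at most $\eta$. Let $A_j$ be the cell containing $P(X_j=\cdot\,|F,Q)$, and let $B_j$ be the cell containing $P(Y_j=\cdot\,|G,Q)$. Thus $A_j$ is a function of $(F,Q)$, and $B_j$ is a function of $(G,Q)$. Since the cells are convex,
$$H(X_j|A_j)\le H(X_j|F,Q)+\eta,\qquad H(Y_j|B_j)\le H(Y_j|G,Q)+\eta.\tag{12}$$
Put $W_j=(X_j,Y_j,A_j,B_j)$. Its alphabet $\mathcal W$ depends on $\eta$ but not on $n$. Symmetrizing once more permutes the $W_j$ as whole letters, so we may assume that they too are symmetric.

For every interval $T$,
$$
\begin{aligned}
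H(X_T|F,Q_T)&\ge H(X_T|F,Q,X_{T^c},Y_{>T})\\
&\ge H(X_T|F,Q,X_{T^c})-d\\
&\ge\sum_{j\in T}H(X_j|F,Q)-t-d\\
&\ge H(X_T|A_T,Q_T)-\eta|T|-t-d.
\end{aligned}\tag{13}
$$
The second line applies (P1) to $I(X_T;Y_{>T}|F,Q,X_{T^c})$. The third uses the definition of $t$ and subadditivity on $T^c$. The fourth uses (12).

Inequality (13) says that $I(X_T;F|A_T,Q_T)\le\eta|T|+t+d$. The same bound holds for $I(Y_T;G|B_T,Q_T)$. Next,
$$
\begin{aligned}
I(X_T,Y_T;F,G|A_T,B_T,Q_T)
&\le I(X_T,Y_T,G;F|A_T,Q_T)+I(X_T,Y_T,F;G|B_T,Q_T)\\
&\le I(X_T;F|A_T,Q_T)+I(Y_T,G;F|X_T,Q_T)\\
&\quad+I(Y_T;G|B_T,Q_T)+I(X_T,F;G|Y_T,Q_T).
\end{aligned}
$$
The second and fourth terms of the last expression are at most $d$, by (P1) and (P3). Therefore
$$H(X_T|A_T,B_T,Q_T)\le H(X_T|F,G,Q_T)+2\eta|T|+2t+4d,\tag{14}$$
and the same holds with $Y_T$ in place of $X_T$.

**Step 3: Making the letters nearly independent.** Fix a new integer $L\geq2$, which now stays constant as $n\to\infty$. For large $n$, Lemma 3 of the Appendix provides an initial interval $S_0$ with $|S_0|\le n/L$, a set $R\subseteq S_0$, and a partition $\mathcal T$ of the remaining $n_1=n-|S_0|$ positions into at most $L^{L+2}$ intervals, such that
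$$\sum_{T\in\mathcal T}C(W_T|W_R,Q_T)\le\frac{2n\log|\mathcal W|}L.\tag{15}$$
Draw a position $i\notin S_0$ uniformly and independently. Let $T(i)$ be the interval containing it, and set
$$\Lambda=(i,W_R,Q_{T(i)}),\qquad(X,Y,A,B)=W_i.$$
We write $\alpha\lesssim\beta$ if $\limsup_n(\alpha-\beta)\le c/L$, where $c$ depends only on $|\mathcal W|$. We write $\alpha\approx\beta$ if this holds in both directions.

Total correlation is a divergence from a product distribution, so it cannot increase when a function $\varphi$ is applied to each letter. Hence (15) gives
$$H(\varphi(W_i)|\Lambda)\approx\frac1{n_1}\sum_{T\in\mathcal T}H\big((\varphi(W_j))_{j\in T}\,\big|\,W_R,Q_T\big).\tag{16}$$
By taking differences, the same holds for every conditional entropy and conditional mutual information among $X,Y,A,B$ given $\Lambda$.

**Step 4: The single-letter distribution.** We first bound its profile. Apply (16), drop $W_R$ from the conditioning, and use (13), (14), (8) and (11). The number of intervals is bounded as $n\to\infty$, so the terms in $t$ and $d$ contribute $o(n)$ in total. We obtain
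$$H(X|A,\Lambda)\lesssim e_1+\eta,\qquad H(X|A,B,\Lambda)\lesssim e_2+2\eta.\tag{17}$$
For the third coordinate, adding conditioning gives
$$
\begin{aligned}
\sum_{T\in\mathcal T}H(X_T|Y_T,A_T,W_R,Q_T)&\ge\sum_{T\in\mathcal T}H(X_T|X_{<T},Y^n,F,W_{S_0},Q)\\
&\ge H(X^n|Y^n,F,Q)-|S_0|\log|\mathcal W|.
\end{aligned}
$$
This calculation remains valid with $A_T$ and $F$ deleted. By (16), (11) and (P2),
$$-H(X|Y,A,\Lambda)\lesssim e_3,\qquad H(X|Y,\Lambda)\gtrsim H_p(X|Y),\tag{18}$$
where $H_p$ denotes entropy under $p$. The counterparts of (17) and (18) for $Y$ follow by expanding from right to left.

We now recover the long Markov chain. Under an exact law, $(F,X^n)$ and $(G,Y^n)$ are independent given $(Y_T,Q_T)$, because one letter of every pair $(X_j,Y_j)$ is given. The variable $W_R$ consists of a function of $(F,X^n,Q)$ and a function of $(G,Y^n,Q)$. Conditioning on a function of either argument cannot increase a mutual information. So (P1) gives
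$$I(F,X^n;G,Y^n|Y_T,W_R,Q_T)\le I(F,X^n;G,Y^n|Y_T,Q_T)\le d.$$
The same holds with $X_T$ in place of $Y_T$. The defect is thus paid once per interval, and the number of intervals is bounded. Data processing and (16) give
$$I(B;X,A|Y,\Lambda)\approx0,\qquad I(A;Y|X,\Lambda)\approx0.\tag{19}$$

By symmetry, $(X,Y)$ has law $\bar p$, which tends to $p$. By the support lemma [18], we may bound the alphabet of $\Lambda$ in terms of $|\mathcal W|$, while preserving the law of $(X,Y)$ and the entropy given $\Lambda$ of every subset of $\{X,Y,A,B\}$. Let $n\to\infty$ and then $L\to\infty$, along convergent subsequences. By (17)–(19), the limiting distribution has these properties:

1. $(X,Y)\sim p$, and $I(\Lambda;X|Y)=I(\Lambda;Y|X)=0$.
2. Given $\Lambda$, the chain $A\leftrightarrow X\leftrightarrow Y\leftrightarrow B$ holds.
3. The system $(\Lambda,A,B,X,Y)$ has profile at most $e+2\eta$ in each coordinate.

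**Step 5: The common part.** It remains to make the time-sharing variable independent of the source. We use the standard double Markovity argument [18]. Let $K$ be the connected component containing the edge $(X,Y)$ in the bipartite graph $\{(x,y):p(x,y)>0\}$. It is a function of $X$ and also a function of $Y$. By property 1, on the support of $p$ the conditional law of $\Lambda$ depends on $x$ alone and also on $y$ alone. It therefore depends only on $K$.

Let $Q^*=(\Lambda_k)_k$ have independent components $\Lambda_k\sim P_{\Lambda|K=k}$, and let it be independent of $(X,Y)$. Realize $\Lambda$ as $\Lambda_K$. Generate $A$ from $(X,\Lambda)$ and $B$ from $(Y,\Lambda)$ independently, as property 2 permits. With $U=(A,K)$ and $V=(B,K)$, the system $(Q^*,U,V,X,Y)$ is exact.

Given $(K,\Lambda)$, the unused components of $Q^*$ are independent of $(X,Y,A,B)$. So the new profile is the old one with $K$ added to each conditioning. The positive coordinates do not increase. The negative coordinates are unchanged, because their conditioning already determines $K$. The new profile is thus at most $e+2\eta$.

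Finally, the profiles of exact systems of length one form a compact set. Indeed, the alphabets can be bounded without changing the profile, by applying the support lemma to $U$ and then to $V$ for each value of $Q$, and lastly to $Q$. Letting $\eta\to0$ proves the lemma. ∎

## IV. Concluding Remarks

For two finite-alphabet memoryless sources, the region of [1] governs all but an exponentially unlikely set of realizations of every code. It is also stable under small departures from memorylessness and from separate encoding, as measured by (3).

The proof chooses its scales by pigeonhole and ends with a compactness argument, so it gives no useful value of $\delta$. We do not know whether $\delta$ can be taken of order $\epsilon^2$, as a second-order converse of order $\sqrt n$ would suggest. The proof is also specific to two sources. It relies on the fact that revealing one letter of each pair makes the encoders independent. We do not know whether the analogue of Theorem 1 holds for three or more sources.

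## Appendix

Both lemmas find a scale at which further conditioning barely lowers the entropy of a letter.

**Lemma 2.** *Let $L\ge2$, and let $\mathsf M$ be a symmetric system whose length $n$ is divisible by $L^L$. Let $\mathcal S_s$ be the partition of the positions into $L^s$ equal intervals. For some $0\le s<L$,*
$$\sum_{S\in\mathcal S_s}t(\mathsf M_S)\le\frac{2n\omega}L,\qquad\text{where }\omega=\log(|\mathcal X||\mathcal Y|).$$

*Proof.* For $0\le s\le L$, put
$$\psi_s=\frac1n\sum_{S\in\mathcal S_s}\sum_{j\in S}\big[H(X_j|F,Q_S)+H(Y_j|G,Q_S)\big].$$
If $S'\subseteq S$, then $Q_{S'}$ determines $Q_S$. Hence $\omega\ge\psi_0\ge\dots\ge\psi_L\ge0$, and $\psi_s-\psi_{s+1}\le\omega/L$ for some $s<L$.

Each $S\in\mathcal S_s$ consists of $L$ intervals of $\mathcal S_{s+1}$. Suppose $j\in S$ is not in the last of them. Put $j'=j+|S|/L$, and let $S'\in\mathcal S_{s+1}$ contain $j'$. Exchanging the positions $j$ and $j'$ gives
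$$H(X_j|F,Q,X^{j-1},Y_{>S})=H(X_{j'}|F,Q,X^{j-1},Y_{>S})\ge H(X_{j'}|F,Q_{S'}).$$
The left side is a term in the chain rule for $H(X_S|F,Q_S)$. As $j$ varies, $j'$ runs over all positions of $S$ outside its first subinterval. The omitted positions form a fraction $1/L$ of $S$, and each has entropy at most $\log|\mathcal X|$.

Combining this with the mirror-image argument for $Y$ gives
$$\frac1n\sum_{S\in\mathcal S_s}\big[H(X_S|F,Q_S)+H(Y_S|G,Q_S)\big]\ge\psi_{s+1}-\frac\omega L\ge\psi_s-\frac{2\omega}L,$$
which is the claim. ∎

**Lemma 3.** *Let $W_1,\dots,W_n$ be letters in a finite alphabet $\mathcal W$, with $(X_j,Y_j)$ among the components of $W_j$. Suppose that the joint entropy given $Q$ of any collection of components is invariant under permutations of the positions. Let $L\geq2$, and let $n$ be sufficiently large in terms of $L$. Then there are an initial interval $S_0$ with $|S_0|\le n/L$, a set $R\subseteq S_0$, and a partition $\mathcal T$ of the remaining positions into at most $L^{L+2}$ intervals, for which (15) holds.*

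*Proof.* Put $w=\log|\mathcal W|$. Let $k$ be the largest multiple of $L^L$ with $(L+L^2)k\le n$. Put $n_1=L^2k$, and let $S_0$ consist of the first $n-n_1$ positions. For large $n$ we have $Lk\le|S_0|\le n/L$.

Choose sets $\emptyset=R_0\subset R_1\subset\dots\subset R_L\subseteq S_0$ with $|R_s|=sk$. Let $\mathcal T_s$ divide the last $n_1$ positions into intervals of length $k/L^s$, and put
$$\chi_s=\frac1{n_1}\sum_{T\in\mathcal T_s}\sum_{j\in T}H(W_j|W_{R_s},Q_T).$$
Then $w\ge\chi_0\ge\dots\ge\chi_L\ge0$, so $\chi_s-\chi_{s+1}\le w/L$ for some $s<L$.

Let $T\in\mathcal T_s$, and suppose $j\in T$ is not in the last of its $L$ subintervals. Put $j'=j+|T|/L$, and let $T'\in\mathcal T_{s+1}$ contain $j'$. Let $T_{<j}$ be the part of $T$ before $j$. It has at most $k$ elements, so we may choose a set $R'\subseteq R_{s+1}\setminus R_s$ of the same size. Exchange $T_{<j}$ with $R'$, and $j$ with $j'$. By symmetry,
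$$
\begin{aligned}
H(W_j|W_{T_{<j}},W_{R_s},Q_T)&=H(W_{j'}|W_{R'},W_{R_s},Q,X^{j-1},Y_{>T})\\
&\ge H(W_{j'}|W_{R_{s+1}},Q_{T'}).
\end{aligned}
$$
Summing over $j$ and $T$, as in Lemma 2, gives
$$\frac1{n_1}\sum_{T\in\mathcal T_s}H(W_T|W_{R_s},Q_T)\ge\chi_{s+1}-\frac wL\ge\chi_s-\frac{2w}L.$$
So (15) holds with $R=R_s$ and $\mathcal T=\mathcal T_s$, which has $L^{s+2}$ intervals. ∎
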